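\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\gK}{\mathtt{K}}
\newcommand{\Ost}{\mathcal{O}_{\star}}
\newcommand{\mur}{\mu_{\mathrm{ric}}}
\newcommand{\Rf}{R_{\mathrm{feas}}}
\newcommand{\tc}{t_{\mathrm{ctrl}}}
\newcommand{\nuc}{\nu_{\mathrm{ctrl}}}
\newcommand{\sigo}{\sigma_{\mathrm{orac}}}
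\newcommand{\nit}{n_{\mathrm{iter}}}
\newcommand{\nout}{n_{\mathrm{out}}}
\newcommand{\Pcl}{\Phi^{\mathrm{cl}}}
\newcommand{\rd}{\,\mathrm{d}}

\title{A Short Analysis of Policy Optimization\\ with Learned Locally Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pfrommer, Simchowitz, Westenbroek, Matni and Tu (2023) proved that an $\mathtt{iLQR}$-like method, which fits only linear models along its current trajectory, reaches an approximate stationary point of an unknown nonlinear control problem from polynomially many noisy rollouts. We give a short, self-contained proof of their theorem, with the same algorithm, assumptions and parameter choices. A comparison inequality replaces the perturbation theory of Riccati and Lyapunov equations, and one convolution estimate controls the nonlinear dynamics directly in continuous time. The argument also allows a step size independent of the horizon, and gives a slightly smaller error bound.
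\end{abstract}

\section{Introduction}

To optimize a trajectory of an unknown system, one can perturb the current inputs, fit a linear model to the response, and take a gradient step through that model. If the system is unstable, the effect of a perturbation may grow exponentially with the horizon $T$. Methods in the style of $\mathtt{iLQR}$ \citep{li2004} counter this by surrounding the trajectory with stabilizing feedback. When the model is learned, so is the feedback, and accuracy and stability come to depend on each other.

\citet{pfrommer2023} showed that this loop can be sustained at polynomial cost. Their proof fills eight appendices. Much of it measures how far Riccati solutions, gains and Lyapunov matrices move under sampling, under estimation error, and under a gradient step. Their theorem, however, needs only upper bounds on these matrices. This suggests the question: \emph{can the guarantee be proved without measuring those movements at all?}

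\paragraph{Contributions.} We show that it can.
\begin{itemize}
\item[\textbf{1.}] We prove all three parts of their main theorem, restated as Theorem~\ref{thm:main}. Beyond elementary analysis and linear algebra, we use only Hoeffding's inequality and the textbook solution of the linear quadratic regulator. Remarks~\ref{rem:alg} and~\ref{rem:asm} list the misprints in the original that we correct by following its appendices.
\item[\textbf{2.}] We obtain a smoothness constant and a stability radius that do not depend on $T$. In the original these are of order $T$ and $1/T$, so the explicit conditions of its Theorem~3 support a step size of order $1/T$, whereas its main theorem asserts $1/\sqrt{T}$. Our Theorem~\ref{thm:full} covers the asserted step size, and constant ones as well.
\end{itemize}

\paragraph{Proof Techniques.} The main observation is that the Riccati recursion has slack of order $\tau$ per step, where $\tau$ is the sampling period, while every error we must tolerate is a small multiple of $\tau$. Let $P$ be the continuous-time value matrix, $\hat P$ the matrix computed by the algorithm, and $\Lambda$ the Lyapunov matrix of the computed gains along any nearby trajectory. Two backward inductions give
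\[
\Lambda_k\preceq 2\hat P_k\preceq 4P(t_k).
\]
This one chain handles sampling, model error, the gradient step and the initial policy. It replaces the interpolation and self-bounding ODE arguments in Appendices D.3, F and G of the original.

Second, we descend on the continuous-time cost itself. The closed-loop linearization has an exponentially decaying kernel, so its solution operator is bounded on $L_1$, $L_2$ and $L_\infty$, uniformly in $T$. These three bounds give all the Taylor estimates. No discretized objective is needed, and sampling enters the descent only as an $O(\tau)$ error in the gradient. The remaining steps use no matrix concentration, no pseudoinverse perturbation theorem, and no operator inequalities on Hilbert space.

\subsection{Related Work}

The closest work is \citet{pfrommer2023}, and we know of no other proof of their theorem. We keep their induction over iterations, their use of the Ho--Kalman shift identity, their passage from a Lyapunov bound to exponential decay, and their idea of undoing the feedback to compare the two optimality criteria. The open-loop form of that comparison is Lemma~2 of \citet{westenbroek2021}.

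Analyses of certainty equivalence commonly go through Riccati perturbation bounds \citep{mania2019,simchowitz2020,newton2026}; the last of these also tests one system with the optimal gain of another. Scaling a value function to absorb errors in a Bellman inequality is the idea of relaxed dynamic programming \citep{lincoln2006}, which \citet{moldenhauer2026} apply to plant--model mismatch. Our comparison is an instance of that idea.

Parametrizing nearby trajectories through a tracking controller is the projection operator approach of \citet{hauser2002}, and our continuity argument is the usual proof of stability by linearization. The controllability step is a sampled, dual form of the classical lemma that output injection preserves uniform observability \citep[Chapter~2]{sastry1989}; the original follows \citet{chen2021} instead. These tools are all known. Our contribution is to show that they suffice.

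\section{Setting}

The state $x(t)\in\R^{d_x}$ obeys $\dot x=f(x,u)$ from a fixed initial condition, where $f$ is unknown. Inputs lie in the space $\cU$ of bounded measurable maps $[0,T]\to\R^{d_u}$. The cost is
\[
\cJ(u):=V(x(T))+\int_0^T Q(x(t),u(t),t)\rd t .
\]

\begin{assumption}\label{asm:cvx}
The maps $f$, $V$ and $Q(\cdot,\cdot,t)$ are $\cC^2$. For some $\alpha>0$ and all $t$, the functions $V(x)$ and $Q(x,u,t)-\frac{\alpha}{2}(\|x\|^2+\|u\|^2)$ are convex.
\end{assumption}

\paragraph{Discretization and Feedback Policies.} Fix $\tau\le 1\le T$ with $K:=T/\tau$ an integer. Put $t_k=(k-1)\tau$, $I_k=[t_k,t_{k+1})$ for $k\le K$, and $I_{K+1}=\{T\}$. We identify a sequence $(a_k)$ with the signal equal to $a_k$ on $I_k$. For $t\in I_k$ write $\bar t=t_k$, and for a signal $z$ write $\bar z(t)=z(\bar t)$.

A \emph{policy} $\pi=(u^\pi_k,\gK^\pi_k)_{k\le K}$ consists of inputs and gains. Its nominal trajectory $x^\pi$ is the response to $u^\pi$, and $x_k^\pi:=x^\pi(t_k)$. Given an offset $v\in\cU$, the \emph{stabilized trajectory} is the solution $(x^\pi+z,\,u^\pi+w)$ of the dynamics under the feedback law
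\begin{equation}\label{eq:feedback}
w=v+\gK^\pi\bar z,\qquad z(0)=0 .
\end{equation}
We write $\nabla\cJ(\pi)$ for the $L_2$ gradient of $v\mapsto\cJ(u^\pi+w)$ at $v=0$.

\paragraph{Optimization Criteria.} Let $A^\pi(t)$ and $B^\pi(t)$ be $\partial_xf$ and $\partial_uf$ evaluated at $(x^\pi(t),u^\pi(t))$.

\begin{definition}\label{def:criteria}
A policy $\pi$ is \emph{$\epsilon$-stationary} if $\|\nabla\cJ(\pi)\|_2\le\epsilon$. Its input $u^\pi$ is an \emph{$\epsilon'$-Jacobian stationary point} ($\epsilon'$-$\mathtt{JSP}$) if, for every $w\in\cU$, the solution of $\dot z=A^\pi z+B^\pi w$, $z(0)=0$, satisfies
\[
\cJ^{\mathrm{jac}}(w):=V(x^\pi(T)+z(T))+\int_0^TQ(x^\pi+z,u^\pi+w,t)\rd t\ \ge\ \cJ(u^\pi)-\epsilon' .
\]
\end{definition}

\paragraph{Oracle Model.} A query consists of vectors $a_k$ and gains $\gK_k$. The oracle runs the system with input $a_k+\gK_kx(t_k)$ on $I_k$. It reports these inputs exactly, and the states $x(t_1),\dots,x(t_{K+1})$ with independent $\mathcal N(0,\sigo^2I)$ noise, where $\sigo>0$.

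\paragraph{Notation.} The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_p$ is the norm of $L_p[0,T]$, and $\langle\cdot,\cdot\rangle$ is the $L_2$ inner product. The superscript $\pi$ is dropped when the policy is clear.

\section{Algorithm}

The method of \citet{pfrommer2023} takes an initial policy $\pi^{(1)}$, a sample size $N$, an exploration scale $\sigma_w$, a step size $\eta$, a window $k_0$ and an iteration count $\nit$. It has two subroutines.

\paragraph{\textsc{EstMarkov}$(\pi)$.} Average $N$ noisy observations of the nominal trajectory to get $\hat x_k$. For $i=1,\dots,N$, draw independent uniform $\omega^{(i)}_k\in\{-1,1\}^{d_u}$, query the oracle with gains $\gK_k$ and $a_k=u_k+\sigma_w\omega_k^{(i)}-\gK_k\hat x_k$, and record the states $y_j^{(i)}$. Return $\hat x$ and
\[
\hat\Psi_{j,k}:=\frac1{N\sigma_w}\sum_{i=1}^N(y_j^{(i)}-\hat x_j)(\omega_k^{(i)})^\top,\qquad 1\le k<j\le K+1 .
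\]

\paragraph{\textsc{EstGains}$(\pi)$.} Call \textsc{EstMarkov}$(\pi)$. For $k_0<k\le K$, form the block rows $\hat\cC_{\mathrm{in}}=[\hat\Psi_{k,j}]_{k-k_0<j<k}$ and $\hat\cC_{\mathrm{out}}=[\hat\Psi_{k+1,j}]_{k-k_0<j<k}$, and set
\begin{equation}\label{eq:model}
\hat B_k:=\hat\Psi_{k+1,k},\qquad \hat A_k:=\hat\cC_{\mathrm{out}}\hat\cC_{\mathrm{in}}^\dagger-\hat B_k\gK_k .
\end{equation}
Return $\hat\gK_k=0$ for $k\le k_0$. For $k>k_0$, return the gains defined by $\hat P_{K+1}=I$ and
\begin{equation}\label{eq:riccati}
\hat\gK_k:=-(\tau I+\hat B_k^\top\hat P_{k+1}\hat B_k)^{-1}\hat B_k^\top\hat P_{k+1}\hat A_k,\qquad \hat P_k:=\cR_k(\hat P_{k+1},\hat\gK_k),
\end{equation}
where $\cR_k(X,H):=(\hat A_k+\hat B_kH)^\top X(\hat A_k+\hat B_kH)+\tau(I+H^\top H)$.

\paragraph{Main loop.} For $n=1,\dots,\nit$, with $\pi^{(n)}=(u_k,\gK_k)$, do the following.
\begin{enumerate}
\item Call \textsc{EstMarkov}$(\pi^{(n)})$ and compute
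\begin{equation}\label{eq:ghat}
\hat g_k:=Q_u(\hat x_k,u_k,t_k)+\tfrac1\tau\hat\Psi_{K+1,k}^\top V_x(\hat x_{K+1})+\sum_{j=k+1}^K\hat\Psi_{j,k}^\top(Q_x+\gK_j^\top Q_u)(\hat x_j,u_j,t_j).
\end{equation}
\item Query the oracle with gains $\gK_k$ and $a_k=u_k-\eta\hat g_k-\gK_k\hat x_k$. Let $u^{(n+1)}$ be the reported inputs, and put $\tilde\pi^{(n)}:=(u^{(n+1)},\gK)$.
\item Put $\pi^{(n+1)}:=(u^{(n+1)},\textsc{EstGains}(\tilde\pi^{(n)}))$.
\end{enumerate}
The output is the policy $\pi^{(\nout)}$ whose estimate $\hat g$ has the smallest $L_2$ norm.

\begin{remark}\label{rem:alg}
Our $\hat g_k$ is $\hat\nabla_k/\tau$ in the original. In three places we follow its analysis rather than its pseudocode. The first $Q_u$ term of $\hat\nabla_k$ carries a factor $\tau$ (its Appendix C.3). The gain in \eqref{eq:riccati} has a minus sign and the weight $\tau I$ (its Lemma F.1). The nominal rollouts follow $x^\pi$ (its Appendix E.1), which is achieved by querying $u^\pi$ with zero gains.
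\end{remark}

\section{Algorithm Analysis}

Fix $\Rf>0$. A pair $(x,u)$ is \emph{feasible} if $\|x\|,\|u\|\le\Rf$. A policy is \emph{feasible} if $\|x^\pi\|_\infty,\|u^\pi\|_\infty\le\Rf/2$. Let $\Phi^\pi(t,s)$ be the transition matrix of $\dot z=A^\pi(t)z$.

\begin{condition}\label{cond:feas}
Every $\pi^{(n)}$ and $\tilde\pi^{(n)}$ that the algorithm constructs is feasible.
\end{condition}

\begin{assumption}[Regularity]\label{asm:reg}
On feasible pairs, $f$ and its first and second derivatives are bounded by $\kappa_f$, $L_f$ and $M_f$ respectively. On the same set, $V_x$, $Q_x$ and $Q_u$ are bounded by $L_{\mathrm{cost}}$ and are $M_{\mathrm{cost}}$-Lipschitz in $(x,u,t)$.
\end{assumption}

\begin{assumption}[Stabilizability]\label{asm:stab}
For every feasible $\pi$, $t\in[0,T]$ and $\xi\in\R^{d_x}$,
\[
\inf_{w\in\cU}\Big\{\|z(T)\|^2+\int_t^T(\|z\|^2+\|w\|^2)\rd s\ :\ \dot z=A^\pi z+B^\pi w,\ z(t)=\xi\Big\}\le\mur\|\xi\|^2 .
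\]
The policy $\pi^{(1)}$ has zero gains, and for it the bound holds with $w=0$.
\end{assumption}

Taking $t=T$ shows that $\mur\ge1$.

\begin{assumption}[Controllability]\label{asm:ctrl}
There are $\tc,\nuc>0$ such that, for every feasible $\pi$, $t\in[\tc,T]$ and unit vector $\xi$, we have $\int_{t-\tc}^t\|B^\pi(s)^\top\Phi^\pi(t,s)^\top\xi\|^2\rd s\ge\nuc$.
\end{assumption}

\begin{definition}[Closed-Loop Linearizations]\label{def:cl}
For a policy $\pi$, put
\[
A_k:=\Phi(t_{k+1},t_k),\qquad B_k:=\int_{I_k}\Phi(t_{k+1},s)B(s)\rd s,\qquad F_k:=A_k+B_k\gK_k .
\]
Let $\Pcl_{j,k}:=F_{j-1}\cdots F_k$, with $\Pcl_{k,k}=I$, and let $\Psi_{j,k}:=\Pcl_{j,k+1}B_k$ for $j>k$. Define $\Lambda_{K+1}=I$ and $\Lambda_k=F_k^\top\Lambda_{k+1}F_k+\tau I$. The stability modulus and gain bound of $\pi$ are
\[
\mu_{\pi,\star}:=\max_{k_0\le k\le K+1}\|\Lambda_k\|,\qquad L_\pi:=\max\{1,\max_k\|\gK_k\|\}.
\]
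\end{definition}

Put $t_0:=\tau k_0$. We write $\Ost(1)$ for a quantity bounded by a polynomial in $d_x$, $d_u$, $\Rf^{\pm1}$, $\kappa_f$, $L_f$, $M_f$, $L_{\mathrm{cost}}$, $M_{\mathrm{cost}}$, $\mur$, $\nuc^{-1}$, $t_0$ and $e^{L_ft_0}$. We write $O(a)$ for a scalar, vector or matrix of norm at most $\Ost(1)\,a$. No dependence on $T$, $\tau$ or $\alpha$ is hidden. Finally, let
\[
\iota:=\log\frac{24T^2\nit\max\{d_x,d_u\}}{\tau^2\delta}.
\]

\begin{remark}\label{rem:asm}
We have made explicit three conventions that the original uses in its appendices: the infimum in Assumption~\ref{asm:stab} (Appendix G.2), the Lipschitz dependence of $Q_x,Q_u$ on $t$ (Appendix I.3), and the dependence of $\Ost$ on $t_0$, $\Rf^{-1}$ and $\nuc^{-1}$ (Appendix A.4). The original also bounds the values of $V$ and $Q$, which we do not need.
\end{remark}

\begin{theorem}[{\citealp[Theorem 1]{pfrommer2023}}]\label{thm:main}
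Let the assumptions above hold. Fix $\delta\in(0,1)$ and $k_0\ge\tc/\tau+2$, and set $\sigma_w=(\sigo^2\iota/N)^{1/4}$. There are $c_1,\dots,c_5=\Ost(1)$ with the following property. Suppose that
\[
\eta=\frac1{c_1\sqrt T},\qquad\tau\le\frac1{c_2},\qquad N\ge c_3\,\iota\max\Big\{\frac{T^2}{\tau^2},\frac1{\tau^4},\frac{\sigo^2T^4}{\tau^2},\frac{\sigo^2}{\tau^8}\Big\}.
\]
Then, outside an event of probability at most $\delta$, Condition~\ref{cond:feas} implies:
\begin{itemize}
\item[(a)] Each $\pi\in\{\pi^{(n)},\tilde\pi^{(n)}:n\le\nit\}$ has $\mu_{\pi,\star}\le8\mur$ and $L_\pi\le6\max\{1,L_f\}\mur$.
\item[(b)] The output $\pi^{(\nout)}$ is $\epsilon$-stationary, with
\[
\epsilon^2=c_4\Big(T\tau^2+\frac{T^{3/2}}{\nit}+\frac{T^{7/2}}{\tau^2}\Big(\frac{\iota^2}N+\sigo\sqrt{\frac\iota N}\Big)+\sigo^2\frac{T^{3/2}\iota^2}N\Big).
\]
\item[(c)] The input of $\pi^{(\nout)}$ is an $\epsilon'$-$\mathtt{JSP}$, with $\epsilon'=c_5\epsilon^2/\alpha$.
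\end{itemize}
\end{theorem}

We deduce this from a statement with a single smallness condition. Define
\[
\gamma:=\sqrt{\iota/N}+\sigma_w,\qquad\theta:=\tau+\frac\gamma{\tau^2}+\eta\Big(1+\frac{T\gamma}\tau\Big).
\]
The three terms of $\theta$ measure the sampling error, the model error and the length of a gradient step.

\begin{theorem}\label{thm:full}
Keep the assumptions and the choices of $\delta,k_0,\sigma_w$ in Theorem~\ref{thm:main}. There is $c=\Ost(1)$ such that, for any $\eta,\tau,N$ with $\theta\le1/c$, the conclusions of Theorem~\ref{thm:main} hold with
\begin{equation}\label{eq:rate}
\epsilon^2=O\Big(T\tau^2+\frac{T^3\gamma^2}{\tau^2}+\frac T\eta\Big(\frac1{\nit}+\sigma_w^2\Big)\Big).
\end{equation}
\end{theorem}

\subsection{Analysis Overview}

From now on we assume $\theta\le1/c$. The proof rests on five propositions, proved in the appendices.

\begin{definition}
A policy is \emph{regular} if it is feasible, its gains vanish for $k\le k_0$, and it obeys the two bounds in Theorem~\ref{thm:main}(a).
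\end{definition}

Near a regular policy, the dynamics and cost have expansions whose constants do not involve $T$.

\begin{proposition}[Taylor expansion]\label{prop:taylor}
There is $b_0=1/\Ost(1)$ such that, if $\pi$ is regular and $\|v\|_\infty\le b_0$, then the stabilized trajectory \eqref{eq:feedback} exists on $[0,T]$, and:
\begin{itemize}
\item[(a)] $\|z\|_\infty+\|w\|_\infty=O(\|v\|_\infty)$.
\item[(b)] If $v$ is constant on each $I_k$, then $z(t_j)=\sum_{k<j}\Psi_{j,k}v_k+O(\|v\|_\infty^2)$.
\item[(c)] $\cJ(u+w)=\cJ(u)+\langle\nabla\cJ(\pi),v\rangle+O(\|v\|_2^2)$, and $\|\nabla\cJ(\pi)\|_\infty=O(1)$.
\end{itemize}
\end{proposition}

Regularity also makes the estimates accurate.

\begin{proposition}[Markov parameters]\label{prop:markov}
If $\pi$ is regular, then with probability at least $1-\delta/(2\nit)$ the output of \textup{\textsc{EstMarkov}}$(\pi)$ satisfies, for all indices,
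\begin{equation}\label{eq:accurate}
\hat x_j=x_j+O(\sigma_w^2),\qquad\hat\Psi_{j,k}=\Psi_{j,k}+O(\gamma).
\end{equation}
\end{proposition}

\begin{proposition}[Gradient and model]\label{prop:plugin}
If $\pi$ is regular and \eqref{eq:accurate} holds, then:
\begin{itemize}
\item[(a)] $\|\hat g-\nabla\cJ(\pi)\|_\infty=O(\tau+T\gamma/\tau)$.
\item[(b)] $\hat A_k=A_k+O(\tau\theta)$ and $\hat B_k=B_k+O(\tau\theta)$ for $k_0<k\le K$.
\end{itemize}
\end{proposition}

Conversely, an accurate model restores regularity, and does so on a whole neighborhood.

\begin{proposition}[Certainty equivalence]\label{prop:ce}
Let $\pi$ be feasible. Suppose that $\pi=\pi^{(1)}$, or that its gains vanish for $k\le k_0$ and are given for $k>k_0$ by \eqref{eq:riccati} with $\hat A_k=A^\pi_k+O(\tau\theta)$ and $\hat B_k=B^\pi_k+O(\tau\theta)$. Let $\pi'$ be a feasible policy with the same gains and
\[
\|x^{\pi'}-x^\pi\|_\infty+\|u^{\pi'}-u^\pi\|_\infty=O(\theta).
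\]
Then $\pi'$ is regular. In particular, so is $\pi$.
\end{proposition}

The last proposition connects the two optimality criteria.

\begin{proposition}\label{prop:jsp}
If $\pi$ is regular and $\epsilon$-stationary, then $u^\pi$ is an $O(\epsilon^2/\alpha)$-$\mathtt{JSP}$.
\end{proposition}

The constants are chosen in the following order. Those in Propositions~\ref{prop:taylor}--\ref{prop:plugin} are the same for all regular policies and all sufficiently large $c$. They fix the constants in the hypotheses of Proposition~\ref{prop:ce}, and $c$ is chosen last. Thus no constant grows from one iteration to the next.

\subsection{Finding a stationary point of $\cJ$}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
There are $2\nit$ calls to \textsc{EstMarkov}. Apply Proposition~\ref{prop:markov} to each, conditionally on the past. With probability at least $1-\delta$, every call made on a regular policy satisfies \eqref{eq:accurate}. Assume this event and Condition~\ref{cond:feas}.

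\emph{Part (a).} We show by induction that $\pi^{(n)}$ meets the hypothesis on $\pi$ in Proposition~\ref{prop:ce}. This is immediate for $n=1$. Suppose it holds for $n$. Then $\pi^{(n)}$ is regular, so its estimates satisfy \eqref{eq:accurate}. The nominal trajectory of $\tilde\pi^{(n)}$ is the stabilized trajectory of $\pi^{(n)}$ with offset
\begin{equation}\label{eq:step}
v=-\eta\hat g+\gK(\bar x-\hat x)=-\eta\hat g+O(\sigma_w^2).
\end{equation}
Propositions~\ref{prop:taylor}(c) and~\ref{prop:plugin}(a) give $\|\hat g\|_\infty=O(1+T\gamma/\tau)$, so $\|v\|_\infty=O(\theta)$. By Propositions~\ref{prop:taylor}(a) and~\ref{prop:ce}, $\tilde\pi^{(n)}$ is regular. Proposition~\ref{prop:plugin}(b) therefore applies to it. Since $\pi^{(n+1)}$ has the same nominal trajectory as $\tilde\pi^{(n)}$, the hypothesis holds for $n+1$.

\emph{Part (b).} Let $G=\nabla\cJ(\pi^{(n)})$ and $\Delta=\tau+T\gamma/\tau$, so that $\|\hat g-G\|_2^2=O(T\Delta^2)$. Insert \eqref{eq:step} into Proposition~\ref{prop:taylor}(c), and use $2\langle G,\hat g\rangle\ge\|\hat g\|_2^2-\|\hat g-G\|_2^2$ and $\eta\le\theta$:
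\begin{align*}
\cJ(u^{(n+1)})-\cJ(u^{(n)})&\le-\eta\langle G,\hat g\rangle+O(\eta^2\|\hat g\|_2^2+T\sigma_w^2)\\
&\le-\tfrac\eta4\|\hat g\|_2^2+O(\eta T\Delta^2+T\sigma_w^2).
\end{align*}
By Assumption~\ref{asm:reg}, the costs of two feasible policies differ by $O(T)$. Summing over $n$ shows that the smallest $\|\hat g\|_2^2$ is $O(T/(\eta\nit)+T\Delta^2+T\sigma_w^2/\eta)$. As $\|G\|_2^2\le2\|\hat g\|_2^2+O(T\Delta^2)$, we obtain \eqref{eq:rate}.

\emph{Part (c)} is Proposition~\ref{prop:jsp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c_3\ge16$. The bound on $N$ says that
\[
\sqrt{\iota/N}\le c_3^{-1/2}\min\{\tau/T,\tau^2\},\qquad\sigma_w\le c_3^{-1/4}\min\{\sqrt\tau/T,\tau^2\}.
\]
The second minimum is at most the geometric mean $\tau^{5/4}/\sqrt T$. Hence $\gamma\le2c_3^{-1/4}\min\{\tau^2,\tau/\sqrt T\}$, and $\theta\le1/c_2+2c_3^{-1/4}+2/c_1$. This is at most $1/c$ for suitable $c_1,c_2,c_3=\Ost(1)$. Since $\sigma_w^2=\sigo\sqrt{\iota/N}$, the bound \eqref{eq:rate} becomes
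\[
O\Big(T\tau^2+\frac{T^{3/2}}{\nit}+\frac{T^3}{\tau^2}\Big(\frac\iota N+\sigo\sqrt{\frac\iota N}\Big)\Big).
\]
Because $T,\iota\ge1$, this is at most the stated $\epsilon^2$ for a suitable $c_4$.
\end{proof}

\appendix

\section{Jacobian Linearizations}\label{app:lin}

Write $Q_x(t)$, $Q_u(t)$ and $V_x$ for the cost gradients along the nominal trajectory of a feasible policy. On each $I_k$ the input is constant and $\|\dot x\|\le\kappa_f$. Hence $A(t)$, $B(t)$, $Q_x(t)$ and $Q_u(t)$ are $O(1)$ and $O(1)$-Lipschitz on $I_k$. Also $\|\Phi(t,s)\|\le e^{L_f|t-s|}$, so $\Phi(t,s)=I+O(\tau)$ when $|t-s|\le\tau$. Integrating over $I_k$ gives
\begin{equation}\label{eq:euler}
A_k=I+\tau A(t)+O(\tau^2),\qquad B_k=\tau B(t)+O(\tau^2)\qquad(t\in I_k).
\end{equation}

For the rest of this appendix, $\pi$ is regular. Let $Sr$ be the solution of
\[
\dot z=Az+B\gK\bar z+r,\qquad z(0)=0 .
\]
Variation of constants, applied one interval at a time, gives $(Sr)(t)=\int_0^t\Gamma(t,s)r(s)\rd s$. Here $\Gamma(t,s)=0$ for $s>t$, and $\Gamma(t,s)=\Phi(t,s)$ if $s\le t$ lie in the same interval. For $s\in I_k$ and $t\in I_j$ with $j>k$,
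\begin{equation}\label{eq:kernel}
\Gamma(t,s)=\underbrace{\Big(\Phi(t,t_j)+\int_{t_j}^t\Phi(t,s')B(s')\gK_j\rd s'\Big)}_{I+O(\tau)}\ \Pcl_{j,k+1}\ \underbrace{\Phi(t_{k+1},s)}_{I+O(\tau)},
\end{equation}
where the first factor is $I$ at $t=T$. We measure state signals by $\|z\|_{p,*}:=\|z\|_p+\|\bar z\|_p+\|z(T)\|$.

\begin{lemma}[Convolution estimate]\label{lem:kernel}
Let $\beta:=1/(16\mur+t_0)$. Then $\Pcl_{j,k}=O(e^{-\beta(t_j-t_k)})$, and for $s\le t$ both $\Gamma(t,s)$ and $\Gamma(\bar t,s)$ are $O(e^{-\beta(t-s)})$. Consequently,
\[
\sum_{k<j}\|\Psi_{j,k}\|=O(1),\qquad\|Sr\|_{p,*}=O(\|r\|_p)\quad\text{for }p\in\{1,2,\infty\}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:euler}, $F_k^\top F_k\succeq(1-C\tau)I$ for some $1\le C=\Ost(1)$. Backward induction in the recursion for $\Lambda_k$ then gives $\Lambda_k\succeq I/C$. For $k\ge k_0$, regularity gives
\[
F_k^\top\Lambda_{k+1}F_k=\Lambda_k-\tau I\preceq\Big(1-\frac\tau{8\mur}\Big)\Lambda_k .
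\]
Iterating, $\|\Pcl_{j,k}\|^2\le8C\mur e^{-(t_j-t_k)/(8\mur)}$ for $j\ge k\ge k_0$. The factors $F_i=A_i$ with $i<k_0$ span a time at most $t_0$, and contribute at most $e^{L_ft_0}\le e^{L_ft_0+1}e^{-\beta t_0}$. This proves the bound on $\Pcl$, and \eqref{eq:kernel} transfers it to $\Gamma$. The sum is bounded by a geometric series, since $B_k=O(\tau)$. The bounds on $S$ follow from Young's convolution inequality, and from H\"older's inequality for the terminal value.
\end{proof}

The first variation of the cost is $\ell(z,w):=V_x^\top z(T)+\langle Q_x,z\rangle+\langle Q_u,w\rangle$. By Fubini's theorem,
\begin{equation}\label{eq:duality}
\ell(z,v+\gK\bar z)=\langle G,v\rangle\qquad\text{whenever }v\in\cU\text{ and }z=S(Bv),
\end{equation}
where
\begin{equation}\label{eq:G}
G(s):=Q_u(s)+B(s)^\top\Big[\Gamma(T,s)^\top V_x+\int_s^T\big(\Gamma(t,s)^\top Q_x(t)+\Gamma(\bar t,s)^\top\gK(t)^\top Q_u(t)\big)\rd t\Big].
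\end{equation}
Lemma~\ref{lem:kernel} gives $\|G\|_\infty=O(1)$. The next proof shows that $G=\nabla\cJ(\pi)$.

\section{Taylor Expansions (Proposition~\ref{prop:taylor})}

Let $b=\|v\|_\infty$, which we may assume positive, and let $m(t)=\sup_{s\le t}\|z(s)\|$. On $[0,t]$ we have $\|w\|\le b+L_\pi m(t)$. So, while $b$ and $m(t)$ are below a threshold $1/\Ost(1)$, the pair $(x+z,u+w)$ stays in the convex set of feasible pairs. Taylor's theorem for $f$ then gives
\begin{equation}\label{eq:volterra}
z=S(Bv+\rho),\qquad\rho(s)=O(\|z(s)\|^2+\|\bar z(s)\|^2+\|v(s)\|^2).
\end{equation}
Since $S$ is causal, Lemma~\ref{lem:kernel} yields $m(t)\le C(b+m(t)^2)$ for some $1\le C=\Ost(1)$. Choose $b_0$ so that $2Cb_0$ is below the threshold and $4C^2b_0<1$. Then $m(t)=2Cb$ is impossible. As $m$ is continuous and $m(0)=0$, the solution extends to $[0,T]$ with $\|z\|_\infty\le2Cb$. This proves (a).

Now $\|\rho\|_\infty=O(b^2)$, so $z=S(Bv)+O(b^2)$. For piecewise constant $v$, \eqref{eq:kernel} gives $S(Bv)(t_j)=\sum_{k<j}\Psi_{j,k}v_k$. This proves (b).

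For (c), part (a) and \eqref{eq:volterra} give $\|\rho\|_2\le O(b)(\|z\|_{2,*}+\|v\|_2)$. By Lemma~\ref{lem:kernel},
\[
\|z\|_{2,*}\le O(\|v\|_2)+O(b)\|z\|_{2,*}.
\]
After decreasing $b_0$ we can absorb the last term, so $\|z\|_{2,*}+\|w\|_2=O(\|v\|_2)$. It follows that $\|\rho\|_1=O(\|v\|_2^2)$. Taylor's theorem for the costs and \eqref{eq:duality} now give
\[
\cJ(u+w)-\cJ(u)=\ell(z,w)+O(\|v\|_2^2)=\langle G,v\rangle+\ell(S\rho,\gK\overline{S\rho})+O(\|v\|_2^2).
\]
The middle term is $O(\|S\rho\|_{1,*})=O(\|\rho\|_1)=O(\|v\|_2^2)$. Thus $G=\nabla\cJ(\pi)$, and (c) holds.\qed

\section{Estimation Proofs}

\subsection{Markov Parameters (Proposition~\ref{prop:markov})}

We use one scalar tail bound. An average of $N$ independent variables in $[-C,C]$ deviates from its mean by more than $2C\sqrt{\iota/N}$ with probability at most $2e^{-2\iota}$ \citep{hoeffding1963}. The same holds for independent $\mathcal N(0,C^2)$ variables.

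Applied to each coordinate of $\hat x_j$, this gives $\hat x_j-x_j=O(\sigo\sqrt{\iota/N})=O(\sigma_w^2)$. Condition on such an $\hat x$. The $i$-th perturbed rollout is the stabilized trajectory with offset
\[
v_k=\sigma_w\omega_k^{(i)}+\gK_k(x_k-\hat x_k)=\sigma_w\omega_k^{(i)}+O(\sigma_w^2).
\]
Put $h_j^{(i)}:=\sum_{l<j}\Psi_{j,l}\omega_l^{(i)}$, and let $\zeta_j^{(i)}$ be the oracle noise. By Lemma~\ref{lem:kernel} and Proposition~\ref{prop:taylor}(b), $h_j^{(i)}=O(1)$ and $y_j^{(i)}-\hat x_j=\sigma_wh_j^{(i)}+\zeta_j^{(i)}+O(\sigma_w^2)$. Therefore
\[
\hat\Psi_{j,k}=\frac1N\sum_ih_j^{(i)}(\omega_k^{(i)})^\top+\frac1N\sum_i\frac{\zeta_j^{(i)}(\omega_k^{(i)})^\top}{\sigma_w}+O(\sigma_w).
\]
The first average has independent $O(1)$ terms with mean $\Psi_{j,k}$. Each entry of the second is an average of independent $\mathcal N(0,\sigo^2/\sigma_w^2)$ variables. The tail bound, applied entrywise, gives a total error $O((1+\sigo/\sigma_w)\sqrt{\iota/N}+\sigma_w)=O(\gamma)$.

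With $d=\max\{d_x,d_u\}$, we have used the tail bound at most $(K+1)d+K(K+1)d^2\le4K^2d^2$ times. The failure probability is at most $8K^2d^2e^{-2\iota}\le\delta/(2\nit)$.\qed

\subsection{The Gradient (Proposition~\ref{prop:plugin}(a))}

Let $g_k$ be the expression \eqref{eq:ghat} with $x,\Psi$ in place of $\hat x,\hat\Psi$. By \eqref{eq:accurate} the pairs $(\hat x_j,u_j)$ are feasible, so Assumption~\ref{asm:reg} gives $\hat g_k-g_k=O((1+1/\tau+K)\gamma)=O(T\gamma/\tau)$.

It remains to compare $g_k$ with $G(s)$ for $s\in I_k$. For $t\in I_j$ with $j>k$, \eqref{eq:euler}, \eqref{eq:kernel} and Lemma~\ref{lem:kernel} show that both $\Gamma(t,s)B(s)$ and $\Gamma(\bar t,s)B(s)$ equal
\[
\Psi_{j,k}/\tau+O(\tau e^{-\beta(t-s)}),\qquad\text{where }\Psi_{j,k}/\tau=O(e^{-\beta(t-s)}).
\]
Substitute this in \eqref{eq:G}, replace $Q_x$ and $Q_u$ on each interval by their values at its left endpoint, and discard the integral over $[s,t_{k+1})$. What remains is exactly $g_k$. The error is $O(\tau)+\int_s^TO(\tau e^{-\beta(t-s)})\rd t=O(\tau)$.\qed

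\subsection{The Model (Proposition~\ref{prop:plugin}(b))}

Fix $k$ with $k_0<k\le K$, and let $j$ range over $k-k_0<j<k$. The union $W$ of these $I_j$ is an interval ending at $t_k$, of length between $\tc$ and $t_0$. Let $\cC_{\mathrm{in}},\cC_{\mathrm{out}}$ be the block rows formed from the true $\Psi$, so that $\cC_{\mathrm{out}}=F_k\cC_{\mathrm{in}}$.

We first show that $\cC_{\mathrm{in}}$ is well conditioned. For a unit vector $\xi$, define
\[
q(s):=\Phi(t_k,s)^\top\xi,\qquad p_j:=(\Pcl_{k,j})^\top\xi,\qquad e_j:=B_j^\top p_{j+1}=\Psi_{k,j}^\top\xi,
\]
with $p_k=\xi$. Put $Y^2:=\tau^{-1}\sum_j\|e_j\|^2=\tau^{-1}\|\cC_{\mathrm{in}}^\top\xi\|^2$. The recursions
\[
p_j=A_j^\top p_{j+1}+\gK_j^\top e_j,\qquad q(t_j)=A_j^\top q(t_{j+1})
\]
have the same terminal value $\xi$. By subtraction and Cauchy--Schwarz,
\[
\|p_j-q(t_j)\|\le e^{L_ft_0}L_\pi\sum_{i=j}^{k-1}\|e_i\|\le e^{L_ft_0}L_\pi\sqrt{t_0}\,Y=O(Y).
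\]
Hence, for $s\in I_j$, \eqref{eq:euler} gives $B(s)^\top q(s)=\tau^{-1}B_j^\top q(t_{j+1})+O(\tau)=e_j/\tau+O(Y+\tau)$. Take $L_2(W)$ norms and apply Assumption~\ref{asm:ctrl} to get $\sqrt{\nuc}\le O(Y+\tau)$. As $\tau\le\theta$ is small, $Y\ge1/\Ost(1)$. That is, $\|\cC_{\mathrm{in}}^\top\xi\|\ge\sqrt\tau/\Ost(1)$ for every unit $\xi$.

By \eqref{eq:accurate}, both $\hat\cC_{\mathrm{in}}-\cC_{\mathrm{in}}$ and $\hat\cC_{\mathrm{out}}-\cC_{\mathrm{out}}$ are $O(\gamma\sqrt{k_0})=O(\gamma/\sqrt\tau)$, which is $O(\theta\sqrt\tau)$. So $\hat\cC_{\mathrm{in}}$ has full row rank, $\hat\cC_{\mathrm{in}}\hat\cC_{\mathrm{in}}^\dagger=I$, and $\hat\cC_{\mathrm{in}}^\dagger=O(1/\sqrt\tau)$. Therefore
\[
\hat\cC_{\mathrm{out}}\hat\cC_{\mathrm{in}}^\dagger-F_k=\big[(\hat\cC_{\mathrm{out}}-\cC_{\mathrm{out}})-F_k(\hat\cC_{\mathrm{in}}-\cC_{\mathrm{in}})\big]\hat\cC_{\mathrm{in}}^\dagger=O(\gamma/\tau).
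\]
Also $\hat B_k-B_k=O(\gamma)$, because $\Psi_{k+1,k}=B_k$. The claim follows from \eqref{eq:model} and $\gamma/\tau\le\tau\theta$.\qed

\section{Certainty Equivalence (Proposition~\ref{prop:ce})}

Write $A(t),B(t)$ for the linearization along $\pi$. If $\pi=\pi^{(1)}$, replace $B(t)$ by $0$ and set $\hat A_k=A_k$ and $\hat B_k=0$. Then \eqref{eq:riccati} returns zero gains, which are the gains of $\pi^{(1)}$. In both cases $\pi$ has gains $\hat\gK_k$, and by \eqref{eq:euler},
\begin{equation}\label{eq:hat}
\hat A_k=I+\tau A(t_k)+O(\tau\theta),\qquad\hat B_k=\tau B(t_k)+O(\tau\theta)\qquad(k_0<k\le K).
\end{equation}

We use the solution of the linear quadratic regulator \citep[Section 2.3]{anderson2007}. For bounded piecewise continuous $A,B$, the infimum in Assumption~\ref{asm:stab} equals $\xi^\top P(t)\xi$, where $P$ is the continuous solution on $[0,T]$ of
\begin{equation}\label{eq:ode}
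-\dot P=A^\top P+PA-PBB^\top P+I,\qquad P(T)=I .
\end{equation}
In both cases the assumption gives $0\preceq P(t)\preceq\mur I$. Thus $P$ is $O(1)$-Lipschitz, and so is the right side of \eqref{eq:ode} on each $I_k$.

\paragraph{Step 1: $\hat P_k\preceq2P(t_k)$ for $k>k_0$.} Abbreviate by $A,B,P$ the values at $t_k$, and take the trial gain $H:=-B^\top P$. By \eqref{eq:hat} and \eqref{eq:ode} respectively,
\begin{align*}
\cR_k(2P(t_{k+1}),H)&=2P(t_{k+1})+\tau\,(2A^\top P+2PA-3H^\top H+I)+O(\tau\theta),\\
2P(t_k)&=2P(t_{k+1})+\tau\,(2A^\top P+2PA-2H^\top H+2I)+O(\tau^2).
\end{align*}
The second line minus the first is $\tau(I+H^\top H)+O(\tau\theta)$, which is positive semidefinite for small $\theta$.

The map $\cR_k$ is monotone in its first argument, and every $\hat P_k$ is positive semidefinite. Completing the square gives
\[
\cR_k(\hat P_{k+1},H)-\hat P_k=(H-\hat\gK_k)^\top(\tau I+\hat B_k^\top\hat P_{k+1}\hat B_k)(H-\hat\gK_k)\succeq0 .
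\]
Starting from $\hat P_{K+1}=I\preceq2P(T)$, backward induction therefore yields
\[
\hat P_k\preceq\cR_k(\hat P_{k+1},H)\preceq\cR_k(2P(t_{k+1}),H)\preceq2P(t_k)\preceq2\mur I .
\]
By \eqref{eq:riccati} and \eqref{eq:hat}, this already bounds the gains:
\[
\|\hat\gK_k\|\le\tau^{-1}\|\hat B_k\|\|\hat P_{k+1}\|\|\hat A_k\|\le2\mur(L_f+O(\theta))\le3\max\{1,L_f\}\mur .
\]

\paragraph{Step 2: $\Lambda'_k\preceq2\hat P_k$ for $k>k_0$.} Let $F'_k$ and $\Lambda'_k$ be the matrices of Definition~\ref{def:cl} for $\pi'$. By Assumption~\ref{asm:reg}, the Jacobians along $\pi'$ and $\pi$ differ by $O(\theta)$. With \eqref{eq:euler} and the gain bound, this gives $F_k'=\hat A_k+\hat B_k\hat\gK_k+O(\tau\theta)$. (When $\pi=\pi^{(1)}$ the gains vanish, so the input matrices play no role.) The definition of $\hat P_k$ now shows that
\[
F_k'^{\top}(2\hat P_{k+1})F_k'+\tau I=2\hat P_k-\tau(I+2\hat\gK_k^\top\hat\gK_k)+O(\tau\theta)\preceq2\hat P_k .
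\]
Starting from $\Lambda'_{K+1}=I\preceq2\hat P_{K+1}$, backward induction yields $\Lambda_k'\preceq2\hat P_k\preceq4\mur I$. If $k_0\le K$, one more step of the recursion gives $\|\Lambda'_{k_0}\|\le(1+O(\tau))\,4\mur+\tau\le8\mur$. Hence $\pi'$ is regular.\qed

\section{From Stationarity to $\mathtt{JSP}$s (Proposition~\ref{prop:jsp})}

Take $w\in\cU$ and $z$ as in Definition~\ref{def:criteria}, and put $D^2:=\|z\|_2^2+\|w\|_2^2$. The offset $v:=w-\gK\bar z$ satisfies $z=S(Bv)$, so $\ell(z,w)=\langle\nabla\cJ(\pi),v\rangle$ by \eqref{eq:duality}. Cauchy--Schwarz on each $I_k$ gives
\[
\|z-\bar z\|_2\le\tau\|\dot z\|_2=\tau\|Az+Bw\|_2=O(D).
\]
Hence $\|v\|_2\le CD$ for some $C=\Ost(1)$. By Assumption~\ref{asm:cvx},
\[
\cJ^{\mathrm{jac}}(w)-\cJ(u)\ \ge\ \ell(z,w)+\frac\alpha2D^2\ \ge\ -C\epsilon D+\frac\alpha2D^2\ \ge\ -\frac{C^2\epsilon^2}{2\alpha}.
\]
Since $w$ was arbitrary, the proposition follows.\qed

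\end{document}
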